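# The Number of Cones in Second-Order Cone Formulations of Smooth Strongly Convex Functions and of Polygons

Claude

*Autonomous unpublished manuscript*

**Abstract:** Iteration bounds for second-order cone optimization depend on the number $N$ of cones and not on their dimensions. We ask how small $N$ can be made by reformulating a constraint, with no restriction on the dimensions or on the real coefficients. Consider the normalized strongly convex functions with Lipschitz gradient, with a fixed number of variables and a fixed bound $\Lambda>1$ on the condition number. We prove that modelling them on the unit cube to accuracy $\varepsilon$ takes $\Theta\left(\log\frac1\varepsilon/\log\log\frac1\varepsilon\right)$ cones in the worst case. The construction also represents the regular $n$-gon exactly with $O(\log n/\log\log n)$ cones, although it needs $\Omega(\log n)$ linear inequalities. A second construction represents every convex $n$-gon exactly with $O(\log^2 n)$ cones, and some $n$-gons need $\Omega(\log n/\log\log n)$.

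**Keywords:** Second-order cone optimization, extended formulation, cone factorization, Bregman divergence, iteration bound

## 1 Introduction

Let $L^n=\{(x_1;\bar x)\in R\times R^{n-1}: x_1\ge\|\bar x\|\}$ be the second-order cone (SOC) of dimension $n$, the half-line $L^1$ included. A second-order cone optimization (SOCO) problem has the form

$$(P)\quad \min\{c^{\mathrm T}x: Ax=b,\ x\in K\},\qquad K=L^{n_1}\times\cdots\times L^{n_N}.$$

Short-step path-following methods halve the duality gap of $(P)$ in $O(\sqrt N)$ iterations [9,10]. Tang, Dong, Fang and Zhou [15] state the corresponding bound $O(\sqrt N\log\frac N\varepsilon)$ for their weighted-path-following algorithm started at the unit element. The dimensions $n_i$ do not appear in these bounds. Since $N$ depends on how the problem is written, it is natural to ask for its smallest possible value.

A *formulation with $N$ cones* of a set $P\subset R^d$ is a description

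$$P=\{x:\ (x;\xi)\in\mathcal A\ \text{ for some }\xi\in K\},$$

where $\mathcal A$ is an affine subspace and $K$ is a product of $N$ SOCs of any dimensions. Let $N(P)$ be the least such $N$. For a differentiable function $f$, put

$$D(x,y):=f(x)-f(y)-\langle\nabla f(y),x-y\rangle .$$

Let $\mathcal F(d,\Lambda)$ be the class of differentiable $f:R^d\to R$ with

$$\|x-y\|^2\le D(x,y)\le\Lambda\|x-y\|^2,\qquad x,y\in R^d. \tag{1}$$

Up to a positive factor, these are the strongly convex functions with Lipschitz gradient and condition number at most $\Lambda$. Let $N(f,\varepsilon)$ be the least $N(P)$ over all sets $P$ that lie between the epigraphs of $f$ and $f-\varepsilon$ over $[0,1]^d$.

Earlier work deals mostly with cones of bounded dimension. Ben-Tal and Nemirovski [1] approximated the disc with logarithmically many linear inequalities. Fiorini et al. [4] showed that the regular $n$-gon needs $\Theta(\log n)$ inequalities and a generic $n$-gon at least $\sqrt{2n}$. Shitov [13] proved the upper bound $O(n^{2/3})$ for all $n$-gons, and Kwan et al. [6] obtained square-root bounds for cyclic polygons and random polytopes. Fawzi [2], Fawzi and Parrilo [3] and Saunderson [11] found obstructions to formulations over products of simple cones. Soh and Varvitsiotis [14] searched numerically for SOC formulations of small regular polygons. Splitting a large SOC into three-dimensional ones changes $N$, so lower bounds on the total size do not answer our question. The best published upper bounds known to us, for general polygons and for $\mathcal F(d,\Lambda)$, are powers of $n$ and of $1/\varepsilon$.

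We prove the following results.

(i) For fixed $d\ge1$ and $\Lambda>1$, the maximum of $N(f,\varepsilon)$ over $\mathcal F(d,\Lambda)$ is $\Theta\left(\log\frac1\varepsilon/\log\log\frac1\varepsilon\right)$ as $\varepsilon\to0$ (Theorem 5.4).

(ii) The regular $n$-gon has an exact formulation with $O(\log n/\log\log n)$ cones (Corollary 5.5).

(iii) Every convex $n$-gon has an exact formulation with $O(\log^2n)$ cones, with an absolute constant. Some $n$-gons need $\Omega(\log n/\log\log n)$ cones (Theorem 6.5).

The idea behind (i) is as follows. A decomposition of $D$ into length scales with ratio $m$ has about $\log\frac1\varepsilon/\log m$ levels. Each level needs about $m^d$ cones, but any given point uses only a bounded number of them. We let one cone serve different levels in different places, so that the two counts are added rather than multiplied. A fixed-point argument then removes the interference between levels.

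We use the factorization method of Yannakakis [16] and Gouveia et al. [5], and the matrix norm $\gamma_2$ (see [7]). Multiplying hat functions by local function spaces is a device of the partition of unity method [8]. The idea of colouring arcs and rescaling rank-one pieces so that they can be merged, used in Section 6, comes from [6,13]. Pigeonhole arguments on the factors occur in [2,11], where they exploit zero patterns; ours exploits the asymmetry of $D$. No proof below relies on the analysis in [15].

Section 2 collects facts about factorizations. Section 3 decomposes $D$ into levels, and Section 4 assembles the cones. Section 5 analyzes the construction and proves the matching lower bound. Section 6 treats arbitrary polygons.

Throughout, $\|\cdot\|$ is the Euclidean norm, $\mathrm{Lip}$ is the Lipschitz constant, and $\tau_+=\max\{\tau,0\}$. A kernel on a finite set $X$ is a matrix indexed by $X\times X$. Products of kernels are entrywise. The letter $C$ denotes constants that may change from line to line. They depend only on $d$ and $\Lambda$ in Sections 3–5 and are absolute elsewhere.

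## 2 Factorizations over second-order cones

Call a matrix $S$ a *block* if $S_{ij}=\langle\xi_i,\xi'_j\rangle$ for vectors $\xi_i,\xi_j'$ in a single SOC. Equivalently,

$$S_{ij}=\alpha_i\beta_j\,(1-\langle u_i,w_j\rangle),\qquad \alpha_i,\beta_j\ge0,\quad \|u_i\|,\|w_j\|\le1. \tag{2}$$

Let $\mathrm{lr}(S)$ be the least number of blocks with sum $S$. Nonnegative rank-one matrices are blocks. The number $\mathrm{lr}$ is subadditive when a matrix is cut into submatrices. It does not increase when the columns are replaced by nonnegative combinations of columns.

**Lemma 2.1.** *Every block has a representation* (2) *with $\alpha_i\le1$ and $\beta_j\le\sum_iS_{ij}$. The matrices of a given size with $\mathrm{lr}\le N$ form a closed set.*

**Proof.** If $\sum_i\xi_i$ is on the boundary of the cone, all $\xi_i$ lie on one ray. Then $S$ has rank at most one, and we take $u_i=w_j=0$. Otherwise an automorphism $W$ of the cone maps $\sum_i\xi_i$ to $(1;0)$. Passing to $W\xi_i$ and $W^{-\mathrm T}\xi'_j$ gives $\sum_i\alpha_i=1$ and $\beta_j=\sum_iS_{ij}$. Projecting the $w_j$ onto the span of the $u_i$ bounds the dimension, so closedness follows by compactness. □

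The next lemma is a form of the factorization theorem of [5].

**Lemma 2.2.** *Let $S_{ij}=\ell_j(x_i)\ge0$ for finitely many points $x_i$ and affine functions $\ell_j$. Consider the sets $P$ that contain all $x_i$ and on which all $\ell_j$ are nonnegative. Each of them satisfies $\mathrm{lr}(S)\le N(P)+1$, and one of them satisfies $N(P)\le\mathrm{lr}(S)$.*

**Proof.** Given a formulation, replace $K$ by its smallest face $F$ containing all feasible $\xi$. This face is a product of SOCs, rays and zero cones, so it is self-dual in its span. Slater's condition holds relative to $F$. Conic duality gives $\xi_j'\in F$ and $\tau_j\ge0$ with $\ell_j(x)=\langle\xi,\xi'_j\rangle+\tau_j$ for all feasible $(x;\xi)$. This proves the first claim.

Conversely, if $S_{ij}=\langle\xi_i,\xi_j'\rangle$ with factors in $K$, take the set of all $x$ for which some $\xi\in K$ satisfies $\ell_j(x)=\langle\xi,\xi'_j\rangle$ for every $j$. □

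We shall often use the identity

$$D(x,y)=D(x,v)+\langle x-v,\nabla f(v)-\nabla f(y)\rangle+D(v,y). \tag{3}$$

It is standard that (1) implies $\mathrm{Lip}(\nabla f)\le2\Lambda$. Hence $\sqrt{D(\cdot,y)}$ is $\Lambda$-Lipschitz, and the local Lipschitz constant of $D(x,\cdot)$ at $y$ is at most $2\Lambda\|x-y\|$.

For a matrix $E$, let $\gamma(E)$ be the infimum of $\max\|p\|\cdot\max\|q\|$ over all factorizations $E(x,y)=\langle p(x),q(y)\rangle$. Balancing the factors and taking direct sums shows that $\gamma$ is a norm. For a rank-one matrix it equals the largest absolute entry. For a sum of matrices supported on disjoint rows and disjoint columns, it equals the largest of their norms.

We also need a Lipschitz version. Let $X\subset R^d$ be finite and let $U$ be a ball of radius $r$. For a vector-valued function $p$ on $U\cap X$, put

$$\|p\|_U:=\max\{\max\|p\|,\ r\,\mathrm{Lip}(p)\}.$$

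Let $\gamma_U(E)$ be the infimum of $\|p\|_U\|q\|_U$ over the factorizations of $E$ on $(U\cap X)^2$, and set

$$\|E\|_*:=\sup_U\ r^{-2}\gamma_U(E).$$

By the same direct-sum argument, this is a norm on the kernels with zero diagonal.

**Lemma 2.3.** *Suppose that $|\phi|\le1$, $\mathrm{Lip}(\phi)\le1/s$, $\|u\|\le1$ and $\mathrm{Lip}(u)\le1/s'$ on $X$. Then $E(x,y)=\phi(x)\|u(x)-u(y)\|^2$ satisfies*

$$\|E\|_*\le \frac C{s'}\left(\frac1s+\frac1{s'}\right).$$

**Proof.** Fix $U$ and put $\tau=\min\{1,r/s'\}$. After subtracting a constant vector we have $\|u\|\le2\tau$ on $U\cap X$. The product rule gives

$$\|\phi\|_U\le1+\frac rs,\qquad \|u\|_U\le\frac{2r}{s'},\qquad \big\|\,\|u\|^2\big\|_U\le\frac{4\tau r}{s'},$$

$$\|\phi u\|_U\le C\left(\frac r{s'}+\frac rs\right),\qquad \big\|\phi\|u\|^2\big\|_U\le C\tau\left(\frac r{s'}+\frac rs\right).$$

Apply these bounds to the three terms of $E=\phi(x)\|u(x)\|^2-2\langle\phi(x)u(x),u(y)\rangle+\phi(x)\|u(y)\|^2$. □

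## 3 A multilevel decomposition

Let $f\in\mathcal F(d,\Lambda)$. Let $X\subset R^d$ be a finite set whose diameter is at most $n$ times its minimum distance. We fix a large constant $\kappa=\kappa(d,\Lambda)$ and then assume that $n$ is large. The substitution $f(x)\mapsto f(\tau x)/\tau^2$ preserves (1), so we may assume that the minimum distance is $2\kappa$. Put

$$m:=\big\lceil(\log n)^{1/(2d)}\big\rceil,\qquad s_t:=m^t,\qquad c_t:=\kappa^2s_t^2,\qquad \omega_t:=c_{t+1}-c_t .$$

Let $T$ be the least integer with $c_T\ge\Lambda(2\kappa n)^2$. Then

$$m^d+T=O(\log n/\log\log n),\qquad T\le m^{2d}. \tag{4}$$

For $v\in s_tZ^d$ let $h_{t,v}(x)=\prod_j(1-|x_j-v_j|/s_t)_+$. Let $\chi(\tau)=\min\{1,10(\tau-1.1)_+\}^2$, and define

$$Y_t(x,y):=\sum_{v}h_{t,v}(x)\,\chi\big(D(v,y)/c_t\big).$$

If $h_{t,v}(x)>0$, then $\sqrt{D(x,y)}$ and $\sqrt{D(v,y)}$ differ by at most $\Lambda\sqrt{dc_t}/\kappa$. For large $\kappa$ it follows that

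$$Y_t=0\ \text{ where } D\le c_t,\qquad Y_t=1\ \text{ where } D\ge1.3c_t. \tag{5}$$

In particular, on $X\times X$ we have $Y_T=0$, and $Y_0$ is the indicator of $x\ne y$.

An *atom* is a triple $a=(t,v,i)$ with $0\le t<T$, $v\in s_tZ^d$ and $1\le i\le d+2$, such that $h_{t,v}$ is not identically zero on $X$. We call $t$ its *level*. To each atom we attach three sets $Q_a\subset V_a\subset U_a$ centred at $v$. They are the cube $Q_a$ supporting $h_{t,v}$, the ball $V_a$ of radius $2\sqrt d\,s_t$, and the ball $U_a$ of radius $r_t:=2\kappa s_{t+1}$.

**Lemma 3.1.** *For the atoms $a=(t,v,i)$ there are functions $\phi_a,\psi_a,\zeta_a,k_a$ on $R^d$ with the following properties.*

(i) *On $X\times X$,*

$$D=c_0Y_0+\sum_a\omega_t\phi_a(x)\psi_a(y),\qquad Y_0=\sum_a\phi_a(x)\zeta_a(y).$$

(ii) *We have $0\le\phi_a\le1$, and $\phi_a=0$ outside $Q_a$. On $Q_a$ we have $\psi_a=\zeta_a=k_a=0$. Outside $U_a$ we have $\psi_a=k_a=1$ and $\zeta_a=0$.*

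(iii) $(1-\psi_a)^2+\left(\frac{\zeta_a}{10m}\right)^2+k_a^2=1$.

(iv) *The functions $\phi_a,\psi_a,\zeta_a$ are $C/s_t$-Lipschitz, and $k_a$ is $Cm/s_t$-Lipschitz.*

**Proof.** For $x\in Q_a$, the vector $\big((x-v)/s_t;\,D(x,v)/s_t^2\big)$ lies in a fixed simplex of $R^{d+1}$ depending only on $d$ and $\Lambda$. Let $(\nu_i;\nu_i')$ be its vertices and $\lambda_i(x)$ the barycentric coordinates of the vector. By (3),

$$D(x,y)=\sum_i\lambda_i(x)D_i(y),\qquad D_i(y):=D(v,y)+s_t\langle\nu_i,\nabla f(v)-\nabla f(y)\rangle+s_t^2\nu_i'. \tag{6}$$

If $D(v,y)\ge c_t$, then $|D_i(y)/D(v,y)-1|=O(1/\kappa)$. We take $\kappa$ so large that this is at most $1/50$.

Write $\chi_a(y)=\chi(D(v,y)/c_t)=Y_t(v,y)$ and $Z_a(y)=Y_{t+1}(v,y)$. By (5), $Z_a>0$ implies $\chi_a=1$. Define

$$\phi_a:=h_{t,v}\lambda_i,\qquad \zeta_a:=\chi_a-Z_a=\chi_a(1-Z_a),\qquad \psi_a:=\zeta_a\frac{D_i-c_t}{\omega_t}+Z_a .$$

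As functions of $x$, both $Y_t$ and $Y_{t+1}$ equal their multilinear interpolants on $s_tZ^d$. Hence the sum of $\phi_a(x)\zeta_a(y)$ over the atoms of level $t$ is $Y_t-Y_{t+1}$. By (6), the sum of $\omega_t\phi_a(x)\psi_a(y)$ over these atoms is

$$(Y_t-Y_{t+1})(D-c_t)+\omega_tY_{t+1}=Y_t(D-c_t)-Y_{t+1}(D-c_{t+1}).$$

Summing over $t$ proves (i).

Where $\zeta_a>0$ we have $1.1c_t<D(v,y)<1.3c_{t+1}$, so that $(D_i-c_t)/\omega_t\in[\frac1{20m^2},\frac32]$. Let $g_a$ be the truncation of $(D_i-c_t)/\omega_t$ to this interval. Then $\psi_a=\chi_a\tilde\psi_a$, where $\tilde\psi_a:=(1-Z_a)g_a+Z_a$ takes values in the same interval. Put

$$k_a:=\sqrt{\chi_a}\left(\tilde\psi_a(2-\psi_a)-\frac{\chi_a(1-Z_a)^2}{100m^2}\right)^{1/2}.$$

The expression in the large parentheses is at least $\frac1{40m^2}-\frac1{100m^2}$. Thus $k_a$ is well defined, and (iii) holds.

For large $\kappa$ we have $\chi_a=0$ on $Q_a$. By (1) and (5), $\chi_a=Z_a=1$ outside $U_a$. This gives (ii).

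The estimates after (3) show that $\phi_a$, $\sqrt{\chi_a}$ and $Z_a$ are $C/s_t$-Lipschitz, and that $g_a$ is $C/s_t$-Lipschitz on $U_a$. The second square root in $k_a$ costs a factor of at most $Cm$. This proves (iv). □

## 4 The construction of the cones

We set

$$\delta:=m^{-6d-5},\qquad \mu:=400m\delta,\qquad M:=24d+20,$$

so that $m^{-M/2}=\delta^2$ and $\mu<1$.

**Lemma 4.1.** *The atoms can be coloured with at most $C(m^d+T)$ colours so that any two distinct atoms $a,a'$ of the same colour, with levels $t\le t'$, satisfy:*

(i) $t\equiv t'\pmod M$;

(ii) *$U_a\cap U_{a'}=\emptyset$ if $t=t'$, and $U_a\cap V_{a'}=\emptyset$ if $t<t'$.*

**Proof.** Use a separate palette for each residue modulo $M$, and colour greedily from the highest level down. A given $U_a$ meets $U_{a'}$ for at most $Cm^d$ atoms $a'$ of its own level. For each $t'>t$ we have $r_t\le2\kappa s_{t'}$, so $U_a$ meets $V_{a'}$ for at most $C$ atoms of level $t'$. □

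Each colour will give one cone. The construction takes a guess $E$ for its own error and subtracts it.

**Construction 4.2.** The input is a kernel $E$ on $X$ with zero diagonal and $\|E\|_*\le\delta$.

*Step 1:* For each atom $a$ of level $t$, choose unit vector fields $p_a,q_a$ on $U_a\cap X$, both $1/r_t$-Lipschitz, such that

$$\langle p_a(x),q_a(y)\rangle=\frac{10m}{\mu\omega_t}E(x,y). \tag{7}$$

Fields of different atoms take values in mutually orthogonal spaces. Let $e_0$ and the $e_a$ be orthonormal vectors orthogonal to all these spaces.

*Step 2:* Put $z_a=1-\psi_a$. Fix a $C/s_t$-Lipschitz function $\vartheta_a$, independent of $E$, that equals $0$ on $Q_a$ and $\pi/2$ outside $V_a$.

*Step 3:* Fix a colour, and let $\mathcal T$ be the set of levels in its residue class. For $t\in\mathcal T$ define $u_t$ on $X$ as follows, using only atoms of this colour. On $U_a$, for $a$ of level $t$, put

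$$u_t=z_a\left(\sqrt{1-\mu^2}\,e_a+\mu p_a\right)+\frac{\zeta_a}{10m}\,q_a+k_ae_0 .$$

On $V_a$, for $a$ of level greater than $t$, put $u_t=\cos\vartheta_a\,e_a+\sin\vartheta_a\,e_0$. Elsewhere put $u_t=e_0$.

*Step 4:* Let $\Phi_t$ be the sum of the $\phi_a$ of this colour and of level $t$. Form

$$G(x,y):=\Big(\sum_{t\in\mathcal T}\omega_tm^{-t/2}\Phi_t(x)\Big)\cdot\frac12\sum_{t'\in\mathcal T}m^{t'/2}\|u_{t'}(x)-u_{t'}(y)\|^2. \tag{8}$$

*Step 5:* Perform Steps 3 and 4 for every colour. The output is the kernel $E'$ defined by

$$c_0Y_0+\sum_{\text{colours}}G=D-E+E'. \tag{9}$$

**Lemma 4.3.** *Step 1 can be carried out. For any choice made there, each $u_t$ is a well-defined unit vector field with $\mathrm{Lip}(u_t)\le Cm/s_t$, and each $G$ is a block.*

**Proof.** Since $r_t^2=4c_{t+1}\le8\omega_t$, the right side of (7) has $\gamma_{U_a}$-norm at most $80m\delta/\mu=1/5$. It therefore has factors with $\|p\|_{U_a},\|q\|_{U_a}\le1/2$. Appending $\sqrt{1-\|p\|^2}$ to $p$ and $\sqrt{1-\|q\|^2}$ to $q$, in two different new coordinates, gives the required fields.

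The sets in Step 3 are pairwise disjoint by Lemma 4.1. Since $E(y,y)=0$, we have $p_a(y)\perp q_a(y)$, so Lemma 3.1(iii) gives $\|u_t\|=1$. By Lemma 3.1(ii) and (iv), $u_t-e_0$ is a sum of $Cm/s_t$-Lipschitz functions on $X$ with disjoint supports. This gives the Lipschitz bound. Finally, $\bigoplus_{t'}m^{t'/4}u_{t'}$ has constant norm, so (8) has the form (2). □

## 5 Analysis of the construction

### 5.1 Interference between levels

**Lemma 5.1.** *For large $n$, every output of Construction 4.2 satisfies $\|E'\|_*\le\delta$.*

**Proof.** Expand (8) into the terms

$$G_{t,t'}=\tfrac12\,\omega_tm^{(t'-t)/2}\,\Phi_t(x)\|u_{t'}(x)-u_{t'}(y)\|^2 .$$

We have $0\le\Phi_t\le1$, $\mathrm{Lip}(\Phi_t)\le C/s_t$ and $\omega_t\le Cm^2s_t^2$. Distinct levels in $\mathcal T$ differ by at least $M$.

*Case $t'>t$.* Lemmas 2.3 and 4.3 give

$$\|G_{t,t'}\|_*\le Cm^2s_t^2\,m^{(t'-t)/2}\frac{m^2}{s_ts_{t'}}=Cm^{4-(t'-t)/2}\le Cm^4\delta^2 .$$

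*Case $t'<t$.* If $a$ has level $t$ and $x\in Q_a$, then $u_{t'}(x)=e_a$. Hence $\|u_{t'}(x)-u_{t'}(y)\|^2=2-2\cos\vartheta_a(y)$. So $G_{t,t'}$ is unchanged if we replace $u_{t'}$ by the field that agrees with it on the balls $V_a$ of this colour and level $t$, and equals $e_0$ elsewhere. This field is $C/s_t$-Lipschitz, and Lemma 2.3 gives

$$\|G_{t,t'}\|_*\le Cm^{2-M/2}=Cm^2\delta^2.$$

*Case $t'=t$.* For $x\in Q_a$ we have $u_t(x)=\sqrt{1-\mu^2}\,e_a+\mu p_a(x)$. Computing $1-\langle u_t(x),u_t(y)\rangle$ and using (7), we obtain

$$G_{t,t}=\sum_a\phi_a(x)\big(\omega_t\psi_a(y)-\zeta_a(y)E(x,y)\big)+F_t, \tag{10}$$

$$F_t:=\omega_t\mu^2\sum_a\phi_a(x)z_a(y)\big(1-\langle p_a(x),p_a(y)\rangle\big).$$

Here $a$ runs over the atoms of this colour and level, and a summand of $F_t$ is read as zero when $y\notin U_a$.

Put $w=\sum_az_ap_a$ and $w'=\sum_az_ae_a$. Both fields are $C/s_t$-Lipschitz, and $\|w(y)\|=\|w'(y)\|\le1$. Since $z_a=1$ on $Q_a$,

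$$F_t=\tfrac12\omega_t\mu^2\Phi_t(x)\big(\|w(x)-w(y)\|^2-\|w'(x)-w'(y)\|^2\big).$$

Lemma 2.3 gives $\|F_t\|_*\le Cm^2\mu^2\le Cm^4\delta^2$.

By Lemma 3.1(i), the sums in (10), added over all colours and levels, equal $D-c_0Y_0-E$. Hence $E'$ is the sum of all $F_t$ and of all $G_{t,t'}$ with $t\neq t'$. By (4) and Lemma 4.1 there are at most $Cm^{6d}$ such terms. Therefore

$$\|E'\|_*\le Cm^{6d+4}\delta^2=C\delta/m\le\delta .\qquad\square$$

### 5.2 Exact factorization

**Lemma 5.2.** *Let $f\in\mathcal F(d,\Lambda)$, and let the diameter of $X\subset R^d$ be at most $n$ times its minimum distance. For large $n$, the matrix $(D(x,y))_{x,y\in X}$ satisfies $\mathrm{lr}\le C\log n/\log\log n$.*

**Proof.** Let $\Gamma$ be the set of all input–output pairs $(E,E')$ of Construction 4.2. The requirements of Step 1 are linear equations and inequalities in $E$ and in the joint Gram matrices of the vectors $p_a(x),q_a(y)$. These Gram matrices are positive semidefinite with unit diagonal. The output $E'$ is an affine function of them and of $E$. Hence $\Gamma$ is convex and compact.

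Starting from $E_0=0$, Lemmas 4.3 and 5.1 give a bounded sequence with $(E_j,E_{j+1})\in\Gamma$ for all $j$. The average of the first $J$ pairs lies in $\Gamma$, and its two components differ by $E_J/J$. A limit point of these averages therefore has the form $(E,E)$.

For this pair, (9) reads $D=c_0Y_0+\sum G$. The kernel $Y_0$ has the form (2) with orthonormal vectors $u_x=w_x$, so it is a block. The claim follows from Lemma 4.1 and (4). □

### 5.3 The sharp bound

A block with zero diagonal is symmetric apart from the scalars $\alpha$ and $\beta$. These scalars must therefore record every asymmetry of $D$, and we now build a function that is asymmetric at all scales.

Start from $[0,1]$, and repeatedly replace each interval by its first and last tenth. Let $\Omega$ be the union of the sets $(o+0.1r,\,o+0.5r)$ over all intervals $[o,o+r]$ that occur. Given $\Lambda>1$, put $\lambda=\min\{1,\Lambda-1\}$. Let $f_0$ be a second antiderivative of $2+2\lambda\mathbf 1_\Omega$. Then $f_0\in\mathcal F(1,1+\lambda)$.

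**Lemma 5.3.** *Let $X$ consist of the left endpoints of the $n=2^h$ intervals of generation $h$, and let $0\le\varepsilon\le n^{-46}$. For $f=f_0$ and large $n$, the matrix $S=(D(x,y)+\varepsilon)_{x,y\in X}$ satisfies*

$$n\le(C\log n)^{2\,\mathrm{lr}(S)}.$$

**Proof.** Let $y<x$ be in $X$. Let $r\ge10^{-h}\ge n^{-4}$ be the length of the smallest interval of the construction that contains both points. We have

$$D(x,y)-D(y,x)=2\lambda\int_{\Omega\cap[y,x]}(x+y-2z)\,dz .$$

Rescale that interval to $[0,1]$, so that $y\le0.1$ and $x\ge0.9$. The first tenth contributes a nonnegative amount to the integral. The interval $(0.1,0.5)$ contributes at least $0.12$, and the last tenth at least $-0.1$. Hence

$$S(x,y)\ge S(y,x)+0.04\lambda r^2,\qquad S(y,x)\le3r^2. \tag{11}$$

Write $S$ as a sum of $N=\mathrm{lr}(S)\le n$ blocks, normalized as in Lemma 2.1. Then $\alpha_x\le1$ and $\beta_x\le3n$ in every block. Cover $[0,3n]$ by $[0,n^{-11})$ and at most $C\log n$ further disjoint intervals whose endpoints have ratio $\sqrt{1+\lambda/100}$. The *signature* of $x$ records, for each block, the intervals that contain $\alpha_x$ and $\beta_x$. It suffices to show that distinct points have distinct signatures.

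Suppose that $y<x$ have the same signature, and consider one block $B$. If $\alpha_x$ or $\beta_y$ is below $n^{-11}$, then $B(x,y)\le6n^{-10}$. Otherwise $\alpha_x,\beta_x,\alpha_y,\beta_y\ge n^{-11}$. From $B(x,x)\le\varepsilon$ we then get

$$\|u_x-w_x\|^2\le2(1-\langle u_x,w_x\rangle)\le2n^{-24},$$

and likewise for $y$. Thus $|\langle u_x,w_y\rangle-\langle u_y,w_x\rangle|\le3n^{-12}$. In both cases

$$B(x,y)\le(1+\lambda/100)B(y,x)+6n^{-10}.$$

Summing over the blocks and using (11) gives $0.01\lambda r^2\le6n^{-9}$. For large $n$ this contradicts $r^2\ge n^{-8}$. □

**Theorem 5.4.** *Fix $d\ge1$ and $\Lambda>1$. As $\varepsilon\to0$,*

$$\max_{f\in\mathcal F(d,\Lambda)}N(f,\varepsilon)=\Theta\left(\frac{\log(1/\varepsilon)}{\log\log(1/\varepsilon)}\right).$$

*The lower bound holds for the single function $f(x)=f_0(x_1)+x_2^2+\cdots+x_d^2$.*

**Proof.** Write $\ell_y(x)=f(y)+\langle\nabla f(y),x-y\rangle$. For the upper bound, let $X$ be the grid of mesh $1/n$ in $[0,1]^d$, where $n=\lceil\sqrt{2\Lambda d/\varepsilon}\,\rceil$. Consider the points $(x;f(x)-\varepsilon/2)$ and the affine functions $(x;\tau)\mapsto\tau+\varepsilon/2-\ell_y(x)$, for $x,y\in X$. Their matrix is $D$, so Lemmas 2.2 and 5.2 give a set with the required number of cones. Add the upward ray to this set and impose $x\in[0,1]^d$, at a cost of $2d+1$ half-lines. Call the result $P$.

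Every $x\in[0,1]^d$ is a convex combination $\sum_j\theta_jy_j$ of the corners of a grid cell, and

$$\sum_j\theta_jf(y_j)-f(x)=\sum_j\theta_jD(y_j,x)\le\varepsilon/2.$$

Hence $P$ contains the epigraph of $f$ over the cube. Conversely, $(x;\tau)\in P$ implies $\tau\ge f(x)-D(x,y_1)-\varepsilon/2\ge f(x)-\varepsilon$.

For the lower bound, let $n$ be the largest power of two with $\varepsilon\le n^{-46}$. Place the set $X$ of Lemma 5.3 on the first axis. Any admissible $P$ contains the points $(x;f(x))$, $x\in X$, and satisfies $\tau-\ell_y(x)+\varepsilon\ge0$ for $y\in X$. Lemmas 2.2 and 5.3 give $N(P)+1\ge\log n/(2\log(C\log n))$. □

The *slack matrix* of a polygon $P$ lists the values of its edge inequalities at its vertices. By Lemma 2.2, $N(P)$ is at most the $\mathrm{lr}$ of this matrix. We may split the vertices into chains of consecutive vertices, and treat each chain with its own edges only. Indeed, every inequality valid for a chain is a nonnegative combination of the inequalities of its edges and of its closing chord, and the chord costs one block.

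**Corollary 5.5.** *The regular $n$-gon has an exact formulation with $O(\log n/\log\log n)$ cones.*

**Proof.** Split the vertices into four nearly equal chains. After a rotation, each chain is the graph of a convex piecewise linear function whose breakpoint gaps $x_{i+1}-x_i$ and slope jumps are all $\Theta(1/n)$. Cut its slack matrix into four parts according to the parities of the vertex and of the edge. In each part, apart from boundedly many rows and columns, every retained vertex lies on exactly one retained edge and conversely. This edge prescribes a value and a slope at the vertex.

The secant slope over $[x_i,x_{i+2}]$ exceeds the slope prescribed at $x_i$ by some $\alpha=\Theta(1/n)$. It falls short of the slope prescribed at $x_{i+2}$ by some $\beta=\Theta(1/n)$. As in [12], let $f'$ be piecewise linear, taking the prescribed slopes at the two ends and the secant slope at the point that divides the interval in the ratio $\beta:\alpha$. Then $f$ matches the prescribed values, and $f''=\Theta(1)$.

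Extend $f$ quadratically to $R$. A positive multiple of $f$ lies in $\mathcal F(1,\Lambda)$ for an absolute constant $\Lambda$, and the part under consideration is the matrix $D$ on the retained breakpoints. Lemma 5.2 applies. □

## 6 Exact formulations of arbitrary polygons

The edge lengths and angles of a general polygon can vary without bound, so (1) is not available. In this section $f\in C^2(R)$ and $\inf f''>0$. Thus

$$D(x,y)=\int_y^x(x-z)f''(z)\,dz. \tag{12}$$

A *product kernel* is a function $a(x)b(y)$ with bounded nonnegative Borel factors. Let $\mathcal I$ be a finite family of disjoint compact intervals, with a product kernel $R_I$ on each square $I\times I$. We say that the $R_I$ *can be glued under* a function $S(x,y)$ if the following holds for every $\eta\in(0,1]$. The family splits into at most $C/\eta$ classes, and each class has a product kernel on $R^2$ that

- equals $R_I$ on $I\times I$ for each $I$ in the class,
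- is at most $\eta S$ on $I\times I'$ for distinct $I,I'$ in the class,
- vanishes everywhere else.

**Lemma 6.1.** *Let $\Psi$ be continuous and nondecreasing, and let $\rho(x,y)=|\Psi(x)-\Psi(y)|$. Any product kernels $R_I\le\rho$ can be glued under $\rho$.*

**Proof.** The intervals with $R_I=0$ form one class. For the others, the images $\Psi(I)$ have positive lengths and disjoint interiors. We insert these intervals in order of decreasing length of $\Psi(I)$.

Let $I$ be the current interval, let $r$ be the length of $\Psi(I)$, and fix $z\in\Psi(I)$. Forbid every earlier $I'$ whose image is at distance less than $8r/\eta$ from $\Psi(I)$. There are at most $16/\eta+2$ of these. The map $\tau\mapsto1/(\tau-z)$ sends the other earlier images to subintervals of $[-\frac\eta{8r},\frac\eta{8r}]$ with disjoint interiors. Forbid also those whose subinterval is longer than $\eta^2/(4r)$. There are at most $1/\eta$ of them. With $C/\eta$ classes available, some class contains no forbidden interval, and we put $I$ there.

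If the class was empty, take $R_I$ as its kernel. Otherwise let $a(x)b(y)$ be its current kernel, and let $J$ be the union of its earlier intervals. For $x,y\in J$,

$$\frac{a(x)b(y)}{|\Psi(x)-z|\,|\Psi(y)-z|}\le\theta\left|\frac1{\Psi(x)-z}-\frac1{\Psi(y)-z}\right|\le\frac{\eta^2}{4r},$$

where $\theta=1$ if $x$ and $y$ lie in the same interval, and $\theta=\eta$ otherwise. Hence $A:=\sup_J a/|\Psi-z|$ and $B:=\sup_J b/|\Psi-z|$ satisfy $AB\le\eta^2/(4r)$.

Write $R_I=a_I(x)b_I(y)$, $\alpha=\sup a_I$ and $\beta=\sup b_I$. Since $\alpha\beta\le r$, there is $w>0$ with $2w\alpha B\le\eta$ and $2\beta A/w\le\eta$. Extend $a$ and $b$ to $I$ by $wa_I$ and $b_I/w$. For $x\in I$ and $y\in J$ we have $|\Psi(y)-z|\le2\rho(x,y)$. Therefore both $a(x)b(y)$ and $a(y)b(x)$ are at most $\eta\rho(x,y)$. □

**Lemma 6.2.** *Choose a point $v=v_I$ in each $I\in\mathcal I$. Fix one of the regions $y<v<x$ and $x<v<y$, and one of the three terms on the right of* (3). *Let $R_I$ equal this term in this region and zero elsewhere on $I\times I$. Then the $R_I$ can be glued under $D$.*

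**Proof.** By reflection it suffices to treat $y<v<x$. For the term $D(v,y)$, put $Q_I(x,z)=\mathbf 1_{x>v}\,(v-z)_+$. For the middle term, put $Q_I(x,z)=(x-v)_+\mathbf 1_{z<v}$. In both cases, on $I\times I$,

$$Q_I(x,z)\le|x-z|,\qquad R_I(x,y)\le\Big|\int_y^xQ_I(x,z)f''(z)\,dz\Big| .$$

Apply Lemma 6.1 to the $Q_I$, with $\Psi$ the identity and $\eta=1$. This gives boundedly many classes, each with a kernel $\phi(x)\psi(z)\le|x-z|$ on $R^2$.

For one such class, put $\Psi(x)=\int_0^x\psi f''$ and $\rho(x,y)=|\Psi(x)-\Psi(y)|$. By (12), $\phi(x)\rho(x,y)\le D(x,y)$ everywhere. Moreover, $R_I\le\phi(x)\rho$ on $I\times I$. Apply Lemma 6.1 again, now to the kernels $R_I/\phi(x)$, read as zero where $\phi=0$. Multiplying the results by $\phi(x)$ gives the required kernels.

The convex conjugate $f^*$ satisfies $D_f(x,y)=D_{f^*}(f'(y),f'(x))$. Under this change of variables the term $D(x,v)$ becomes the last term of (3) for $f^*$. The argument above needs only a continuous positive second derivative, so it applies to $f^*$. □

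**Lemma 6.3.** *Let $R_0,\dots,R_3$ be nonnegative matrices of rank at most one with $R_0\le R_1+R_2+R_3$. Then $R_0=\sum_{i=1}^3R_iW_i$ entrywise, where each $W_i$ vanishes outside the support of $R_0$ and $\gamma(W_i)\le C$.*

**Proof.** After deleting the zero rows and columns of $R_0$ and rescaling, we may assume that $R_0\equiv1$. Write $R_i=a_i(x)b_i(y)$ and

$$d_i(x,y):=\lfloor\log_2a_i(x)\rfloor+\lfloor\log_2b_i(y)\rfloor\in Z\cup\{-\infty\}.$$

At each entry some $R_i$ is at least $1/3$, and then $d_i\ge-3$. Inclusion–exclusion gives

$$1=\sum_{\emptyset\ne J\subset\{1,2,3\}}(-1)^{|J|+1}\sum_{q\in\{-3,-2,\dots\}^J}\Delta_{J,q},$$

where $\Delta_{J,q}$ is the indicator of the condition that $d_i=q_i$ for all $i\in J$.

The matrix $\Delta_{J,q}$ consists of all-one rectangles on disjoint rows and disjoint columns. Choose $i\in J$ with the largest $q_i$. On each rectangle, $1/R_i$ has rank one and entries at most $2^{-q_i}$. So $\Delta_{J,q}=R_iW$ with $\gamma(W)\le2^{-\max q}$. These bounds have a finite sum over all $J$ and $q$. □

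**Lemma 6.4.** *For any set $X\subset R$ of $n\ge2$ points, the matrix $(D(x,y))_{x,y\in X}$ satisfies $\mathrm{lr}\le C\log^2n$.*

**Proof.** We may assume that $n=2^h$. Halve the ordered set $X$ repeatedly. Each node at depth $t=0,\dots,h-1$ spans an interval $I$, and we choose $v_I$ strictly between its two halves $I^-$ and $I^+$. The *cells* $I^+\times I^-$ and $I^-\times I^+$ partition the off-diagonal entries. On a cell $H$, identity (3) gives $D=R_{H,1}+R_{H,2}+R_{H,3}$, with nonnegative rank-one terms.

The depth, the orientation of the cell and the index $i$ divide these terms into $6h$ families. Glue each family by Lemma 6.2, with $\eta$ to be chosen. We obtain at most $Ch/\eta$ product kernels $G_j$, and each pair $(H,i)$ is assigned to one $j$. Let $E_j\le\eta D$ be the part of $G_j$ on products of distinct intervals. Then

$$\sum_jG_j=D+E,\qquad E:=\sum_jE_j,$$

and $E$ has zero diagonal.

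Fix a cell $H$ at depth $t$. If $j$ belongs to a depth at most $t$, then $E_j=0$ on $H$. Otherwise $E_j=G_j$ on $H$, and this has rank at most one. Lemma 6.3 therefore gives $E_j=\sum_iR_{H,i}W_{H,i,j}$ on $H$, with $\gamma(W_{H,i,j})\le C\eta$.

Within one family, different $j$ use disjoint rows and disjoint columns. Hence $W_{H,i}:=\sum_jW_{H,i,j}$ satisfies $\gamma(W_{H,i})\le6hC\eta$. Choose $\eta=1/(6hC)$.

Let $W_j$ be the sum of the $W_{H,i}$ over the pairs assigned to $j$. Their cells have disjoint rows and disjoint columns, so $\gamma(W_j)\le1$. Thus $G_j(1-W_j)$ is a block by (2). Finally,

$$\sum_jG_j(1-W_j)=D+E-\sum_{H,i}R_{H,i}W_{H,i}=D,$$

and there are $O(h^2)$ summands. □

**Theorem 6.5.** *Every convex $n$-gon $P$ satisfies $N(P)\le C\log^2n$. There are convex $n$-gons with $N(P)\ge\left(\frac12-o(1)\right)\log n/\log\log n$.*

**Proof.** Rotate $P$ so that its vertices have distinct abscissas. By the observation before Corollary 5.5, it suffices to treat the lower chain; the upper chain is symmetric. The lower chain is the graph of a convex piecewise linear function, which we extend linearly to $R$.

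Mollify this function at scale $\tau$ and add $\tau x^2$. Apply Lemma 6.4 to the abscissas of the vertices and of the edge midpoints. As $\tau\to0$, the submatrix with vertex rows and midpoint columns tends to the slack matrix of the chain. Lemma 2.1 gives the upper bound.

For the lower bound, take $f_0$ with $\lambda=1$. Choose $n$ vertices on its graph, including those over the set $X$ of Lemma 5.3 with $h=\lfloor\log_2n\rfloor$. The tangents of $f_0$ give valid inequalities. Lemmas 2.2 and 5.3, with $\varepsilon=0$, finish the proof. □

**Remark 6.6.** Suppose that a problem has linear equations and $k$ constraints, each confining a pair of variables to a polygon with at most $n$ edges. The direct formulation gives the factor $\sqrt N=O(\sqrt{kn})$ in the iteration bound. Theorem 6.5 reduces this factor to $O(\sqrt k\log n)$, using only the standard SOC barrier. The cones may have dimension of order $n$. We make no claim about the cost of an iteration, the size of the coefficients or the quality of a starting point.

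## Conclusions

We have determined, up to constant factors, the worst-case number of second-order cones needed to model a smooth strongly convex function with a fixed number of variables and bounded condition number. We have also shown that polylogarithmically many cones describe every polygon exactly.

Several questions remain open. For arbitrary $n$-gons the worst case lies between the orders $\log n/\log\log n$ and $\log^2n$, and we have not closed this gap. Our lower bound does not apply to the regular $n$-gon, so Corollary 5.5 is only an upper bound. It would also be useful to know whether the multilevel structure of the cones allows the Nesterov–Todd systems to be solved quickly.
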